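\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lmma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tpr}{\widetilde{\mathrm{pr}}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}
\title{Limit Laws for Least Squares Inference on Local Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares regression, with equally spaced design points and independent Gaussian errors of common variance, when only the number and order of the local extrema are restricted. In pure noise, the largest centred gains from placing an extremum in given intervals converge to the maxima of a Poisson process, whose intensity is a function of the Brownian limit of the errors. Two limit laws follow. For a constant curve, the centred likelihood ratio statistic between two shapes with the same initial and final directions converges in distribution; a related limit gives conservative critical values for the whole null hypothesis. If the shape is correctly specified and a continuous curve behaves like a power at each extremum, the estimated location of an extremum of order $\gamma$, scaled by $n^{1/(2\gamma+1)}$, has a limit law that depends only on $\gamma$ up to scale. This limit remains random when the Brownian path is given.
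\end{abstract}

\section{Introduction}
This paper concerns inference on a regression function $f_0:[0,1]\to\mathbb R$ that rises and falls a limited number of times, at unknown places. \citet{wheeler} built a spline prior on such functions, described the shape of a curve by the ordered types of its extrema, and compared shapes through Bayes factors. Two questions underlie their work: how much evidence for additional extrema does noise create where the curve is flat, and how uncertain are the locations of the true extrema? We answer both, in the form of limit distributions, for the likelihood maximized over all curves of a given shape. This needs no knots, prior or bandwidth.

When the change points are known the constraint is a convex cone, and the distribution theory is classical \citep{rwd}. With one unknown change point the fit is unimodal regression \citep{frisen,stout}. \citet{bellec} and \citet{cl} prove risk bounds for it, which show that the gain from fitting noise is $O(\log n)$. \citet{sz} show that the fitted mode attains the minimax rate up to a logarithmic factor, and \citet{baraud} shows that the fit is sensitive to unequal variances. Limit laws for a mode are available after smoothing \citep{muller,li} or under log-concavity \citep{brw,dw}. We know of none for unsmoothed least squares, even with one extremum.

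Tests of shape have accordingly been built on other statistics. Examples are the multiscale tests of \citet{ds} and the Bayesian tests of monotonicity of \citet{scott} and \citet{salomond}. The obstacle for the likelihood ratio is that a free extremum fits noise at all scales at once. Its contribution is not a continuous functional of the rescaled partial sums, so an invariance principle does not give its limit.

We show that the missing part of the limit is a pair of Poisson processes, one for maxima and one for minima. Theorem 1 constructs them, Theorem 2 gives the null limit of the likelihood ratio for a constant curve, and Theorem 3 gives the limit law of the estimated extrema. Unlike the distribution of \citet{chernoff}, this last law is not obtained by maximizing a Brownian functional. The estimator behaves like a draw from a non-atomic measure determined by the Brownian path.

The proof starts from the Poisson description of concave majorants \citep{groeneboom,ap}. Barriers, truncated moments and random intensities are ideas from the theory of branching processes and log-correlated fields \citep{bramson,ls,aidekon,bdz,bl}; \citet{cz} study another field built from a logarithmic Poisson structure. Our field is neither Gaussian nor indexed by a tree, so the limit theorems of that literature do not apply, and we prove the estimates that we need.

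\section{Model}
\subsection{Least Squares over a Shape}
Let $y_i=\theta_i+\sigma\epsilon_i$ for $i=1,\ldots,n$, where $\theta_i=f_0(i/n)$ and the $\epsilon_i$ are independent standard normal variables. A shape $s$ with $H$ extrema is an alternating sequence of signs $e_0,\ldots,e_{H+1}$. The signs $e_1,\ldots,e_H$ give the types of the interior extrema, with $+$ for a maximum, and $e_0,e_{H+1}$ are the end signs. Let $\mathcal F_s$ consist of the $g\in\mathbb R^n$ for which there are change points $0=m_0\le m_1\le\cdots\le m_{H+1}=n$ such that $g$ is nondecreasing on $(m_h,m_{h+1}]$ if $e_{h+1}=+$, and nonincreasing there otherwise. Put
\[
\RSS_s=\min_{g\in\mathcal F_s}\|y-g\|^2,\qquad \hat\alpha_h=\hat m_h/n,
\]
where $\hat m_1,\ldots,\hat m_H$ are the change points of any minimizer. Shapes are fixed as $n\to\infty$.

Extend the errors to $i\in\mathbb Z$, let $S$ be their linearly interpolated partial sums with $S_0=0$, and put $B_n(u)=n^{-1/2}S_{nu}$. Let $\mathcal C$ be the space of continuous paths with $X(u)=o(|u|)$ at infinity, normed by $\|X\|_{\mathcal C}=\sup|X(u)|/(1+|u|)$. Then $B_n$ converges in law in $\mathcal C$ to a two-sided Brownian motion $B$. For an interval $I$ containing $u$, define
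\[
W_u(\lambda;X,I)=\sup\{X(b)-X(a)-\lambda(b-a):\ a\le u\le b,\ a,b\in I\}.
\]
We omit $I$ when it is $\mathbb R$.

For $g\ge0$,
\begin{equation}\label{layer}
\|\epsilon\|^2-\|\epsilon-g\|^2=2\int_0^\infty\sum_{i:\,g_i>\lambda}(\epsilon_i-\lambda)\,d\lambda .
\end{equation}
If $g$ rises up to $m$ and falls afterwards, its level sets are intervals $(a,b]$ with $a\le m\le b$. The best such intervals at different levels are nested. Hence the largest value of (\ref{layer}) over such bumps supported in an integer interval $nI$ is $2\int_0^\infty W_{m/n}(\lambda;B_n,I)\,d\lambda$. We study the stationary version
\[
Y_m^\pm=2\int_1^\infty W_{m/n}(\lambda;\pm B_n)\,d\lambda .
\]
Restricting the support or adding a trend changes it by a continuous functional.

\begin{lmma}\label{cont}
Let $X\in\mathcal C$, let $\Theta$ be Lipschitz, and let $u$ be interior to a compact interval $I$. Then $\int_1^\infty\{W_u(\lambda;X+\Theta,I)-W_u(\lambda;X)\}\,d\lambda$ converges absolutely. It is jointly continuous in $X$, $u$, the endpoints of $I$, and $\Theta$, the last under locally uniform convergence with bounded Lipschitz constants.
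\end{lmma}

\subsection{The Limit Process}
Define
\[
c_n=3\sqrt3\,\log n-\tfrac92\log\log n,\qquad M_n^\pm(J)=\max_{m/n\in J}Y_m^\pm-c_n .
\]

\begin{thm}\label{main}
There are random measures $Z^+$ and $Z^-$ on $\mathbb R$ with the following properties. They are functions of $B$, and almost surely they are locally finite, non-atomic and positive on every open interval. Given $B$, let $\mathcal P^+$ and $\mathcal P^-$ be independent Poisson processes on $\mathbb R^2$ with intensities
\[
Z^\pm(du)\,\tfrac13e^{-x/3}\,dx,
\]
and put $M^\pm(J)=\max\{x:(u,x)\in\mathcal P^\pm,\ u\in J\}$. Then $\{B_n,M_n^+(J),M_n^-(J)\}$ converges in law to $\{B,M^+(J),M^-(J)\}$, jointly over any finite collection of bounded intervals $J$ of positive length.
\end{thm}

Thus $M^\pm(J)$ is $3\log Z^\pm(J)$ plus three times a standard Gumbel variable independent of $B$.

\textit{Remark:} The measures are obtained as limits in probability of conditional first moments. We have neither a closed form for them nor a rate of convergence.

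\subsection{Likelihood Ratios for Testing Curve Shapes}
For a sign $e$ and $u$ interior to $I$, let
\[
\Psi^e(u,I)=2\int_0^\infty\{W_u(\lambda;eB,I)-1_{(\lambda>1)}W_u(\lambda;eB)\}\,d\lambda .
\]
For a shape $s$, write $W^s(\lambda;X,a,b)=W_0(\lambda;e_0X,[0,a])+W_1(\lambda;e_{H+1}X,[b,1])$ for the contribution of the two ends. For $0=u_0<u_1<\cdots<u_{H+1}=1$, put
\begin{align*}
\Psi_s(u_1,\ldots,u_H)={}&\sum_{h=1}^H\Psi^{e_h}(u_h,[u_{h-1},u_{h+1}])\\
&+2\int_0^\infty\{W^s(\lambda;B,u_1,u_H)-W^s(\lambda;B,1,0)\}\,d\lambda .
\end{align*}
All these integrands vanish for large $\lambda$. Finally, let
\[
\Xi_s=\sup\Big\{\sum_{h=1}^Hx_h+\Psi_s(u_1,\ldots,u_H):\ (u_h,x_h)\in\mathcal P^{e_h},\ 0<u_1<\cdots<u_H<1\Big\},
\]
with $\Xi_s=0$ if $H=0$. A shape therefore selects the best chain of Poisson points whose types occur in the prescribed order.

\begin{thm}\label{lrt}
Let $f_0$ be constant and put $E_{n,s}=2\int_0^\infty W^s(\lambda;B_n,1,0)\,d\lambda$. Each $\Xi_s$ is finite and, jointly over finitely many shapes,
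\[
\|\epsilon\|^2-\RSS_s/\sigma^2-E_{n,s}-Hc_n\to\Xi_s
\]
in law. In particular, if $s_0$ and $s$ have the same end signs and have $H_0<H$ extrema, the likelihood ratio statistic $T_n=(\RSS_{s_0}-\RSS_s)/\sigma^2$ satisfies
\[
T_n-(H-H_0)c_n\to\Xi_s-\Xi_{s_0}\quad\text{in law}.
\]
\end{thm}

This covers, for example, the test of an increasing curve against an `N' shape. When the end signs differ, the terms $E_{n,s}$ do not cancel. For other curves in the null hypothesis we have a bound. Let $Q_n^\pm=\max_{0\le m\le n}2\int_0^\infty W_{m/n}(\lambda;\pm B_n,[0,1])\,d\lambda$.

\begin{prop}\label{null}
Let $s_0$ and $s$ have the same end signs and $H_0<H$ extrema. For every $n$, every $\theta\in\mathcal F_{s_0}$ and every value of the errors,
\[
T_n\le\tfrac12(H-H_0)(Q_n^++Q_n^-).
\]
Moreover, $Q_n^++Q_n^--2c_n$ converges in law to
\[
3\sum_{e=\pm}\Big[G^e+\log\int_0^1\exp\{\Psi^e(u,[0,1])/3\}\,Z^e(du)\Big],
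\]
where $G^+$ and $G^-$ are standard Gumbel variables, independent of each other and of $B$.
\end{prop}

If $q$ is the upper $\eta$ quantile of this law, rejecting when $T_n>(H-H_0)(c_n+q/2)$ has asymptotic size at most $\eta$, uniformly over $\mathcal F_{s_0}$. By Theorem \ref{lrt}, no valid critical value is smaller by more than a bounded amount.

\subsection{Locations of the Extrema}
For $\gamma>0$ let $X_\gamma(u)=B(u)-\int_0^u|x|^\gamma dx$, and define
\begin{align*}
D_\gamma(u)={}&2\int_{-\infty}^1\{W_u(\lambda;X_\gamma)-W_0(\lambda;X_\gamma)\}\,d\lambda\\
&+2\int_1^\infty\{W_u(\lambda;X_\gamma)-W_u(\lambda;B)\}\,d\lambda .
\end{align*}

\begin{thm}\label{loc}
The function $D_\gamma$ is continuous and $\int e^{D_\gamma/3}dZ^+<\infty$, almost surely. Let $U_\gamma$ have conditional law
\begin{equation}\label{U}
\pr(U_\gamma\in du\mid B)=\frac{e^{D_\gamma(u)/3}Z^+(du)}{\int e^{D_\gamma/3}\,dZ^+}.
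\end{equation}
Suppose that $f_0$ is continuous and is monotone, in the directions given by $s$, between consecutive points of $0<\alpha_1<\cdots<\alpha_H<1$. Suppose also that $|f_0(x)-f_0(\alpha_h)|\sim\beta_h|x-\alpha_h|^{\gamma_h}$ as $x\to\alpha_h$, where $\beta_h,\gamma_h>0$, for $h=1,\ldots,H$. Then least squares over $\mathcal F_s$ satisfies
\[
(n\beta_h^2/\sigma^2)^{1/(2\gamma_h+1)}(\hat\alpha_h-\alpha_h)\to U_{\gamma_h}\qquad(h=1,\ldots,H)
\]
jointly in law, with independent limits.
\end{thm}

Flat regions away from the extrema are allowed. At an extremum with nonzero second derivative,
\[
\{nf_0''(\alpha_h)^2/(4\sigma^2)\}^{1/5}(\hat\alpha_h-\alpha_h)\to U_2 .
\]
The law of $U_2$ is continuous and free of parameters. Its quantiles, with consistent estimates of the curvature and of $\sigma$, therefore give asymptotically exact confidence intervals.

\textit{Remark:} As $Z^+$ has no atoms, $U_\gamma$ is not a function of $B$. The further randomness comes from scales that the Brownian limit does not record.

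\appendix
\section*{Appendix 1}
\subsection*{Proofs of results}
We take $\sigma=1$ and $n$ large, and write $Y_m=Y_m^+$ and $M_n=M_n^+$. Positive constants $C,c$ do not depend on $n$ or $m$.

\begin{proof}[Proof of Lemma \ref{cont}]
On compact sets of $(X,u)$, the optimal intervals for $W_u(\lambda;X)$ with $\lambda\ge1$ are bounded. As $\lambda\to\infty$ they shrink to $u$ and $W_u(\lambda;X)\to0$, uniformly. The integrand is therefore continuous. If $L$ is a Lipschitz constant for $\Theta$, then for large $\lambda$ both of its terms lie between $W_u(\lambda+L;X)$ and $W_u(\lambda-L;X)$. The integral of its absolute value over $\lambda>\Lambda$ is thus at most $2LW_u(\Lambda-L;X)$, which tends to zero uniformly.
\end{proof}

\paragraph{Random walk estimates.}
Under $\tpr$, let $R$ be a random walk with $R_0=0$, whose steps $\xi_j$ are $-1$ plus a sum of a Poisson$(1)$ number of independent $\chi_1^2$ variables. Put $R_j^*=\max_{0\le i\le j}R_i$. We use two facts about centred non-lattice walks with finite variance. For $p,q\ge0$,
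\begin{gather}
\tpr(R_j^*\le p,\ p-R_j\in[q,q+1])\le C(1+p)(1+q)(1+j)^{-3/2},\label{b1}\\
j^{3/2}\,\tpr(R_j^*\le p,\ R_j\ge p-q)\to V(p)V^*(q)\qquad(j\to\infty).\label{b2}
\end{gather}
Here $V^*$ is continuous, and positive for $q>0$. The function $V$ is a renewal function, positive on $[0,\infty)$ and zero elsewhere, so $|V(p)-V(p')|\le C(1+|p-p'|)$. The first fact is inequality (2.8) of \citet{aidekon}. The second is Proposition 2.1 of \citet{abkv}, where it is stated through Laplace transforms. For walks of length $k$, put
\[
r(j)=j\wedge(k-j),\qquad \mathcal B_a=\{R_k^*\le a,\ R_k\ge-a\}\quad(a\ge1).
\]

\begin{lmma}\label{walk}
(i) For $p\ge0$, the probability that $R_i\le p+4\log\{1+i\wedge(j-i)\}$ for all $i\le j$ and $R_j\in[y,y+1]$ is at most $C(1+p+|y|)^2(1+j)^{-3/2}$. Requiring also $R_j^*>p+h$, where $h\ge0$, multiplies this bound by $e^{-h/10}$.

(ii) $\tpr\{\mathcal B_a,\ R_j>-r(j)^{1/10}\text{ for some $j$ with }r(j)\ge K\}\le C_aK^{-1/5}k^{-3/2}$.

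(iii) If an event $E$ and $w\le k/2$ consecutive steps are jointly independent of the other steps, then $\tpr(\mathcal B_a\cap E)\le C_aw\,\tpr(E)^{1/2}k^{-3/2}$.

(iv) For fixed $p,q\ge0$ and any bounded sequence $p'=p'_k$,
\[
k^{3/2}\,\tpr(R_i\le p\text{ for }i\le k/2,\ R_i\le p'\text{ for }k/2<i\le k,\ R_k\ge p'-q)\to V(p)V^*(q).
\]
\end{lmma}

\begin{proof}
(i) The case $R_j^*\le p$ is (\ref{b1}). Otherwise split at the time $i$ of the maximum and according to the unit interval containing its height, and apply (\ref{b1}) on both sides. With $r=i\wedge(j-i)$, this gives the stated bound times $\sum\log^3(2+r)(1+r)^{-3/2}$, summed over $r\ge e^{h/4}-1$.

(ii) Splitting at $j$ in the same way bounds the $j$th term by $C_ar(j)^{3/10}j^{-3/2}(k-j)^{-3/2}$.

(iii) Delete the $w$ steps, whose sum is $\Delta$. The remaining walk stays below $a+|\Delta|$ and ends in $[-a-\Delta,a-\Delta]$. By (\ref{b1}) this has conditional probability at most $C_a(1+|\Delta|)^2k^{-3/2}$. Now use the Cauchy--Schwarz inequality.

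(iv) We may assume that $p'$ converges. By (ii), changing barriers at time $K$ instead of $k/2$ alters the left side by $O(K^{-1/5})$. Condition on the first $K$ steps, and use (\ref{b2}) and the continuity of $V^*$, with (\ref{b1}) for domination. Every limit point is then within $C\,\tpr(R_K^*\le p)+O(K^{-1/5})$ of $\tilde E\{V(p-R_K);R_K^*\le p\}V^*(q)$. This quantity does not involve $p'$, and the error vanishes as $K\to\infty$. The limit is therefore the same as for $p'=p$.
\end{proof}

\paragraph{Faces.}
We use Theorems 7 and 9 of \citet{ap}. A standard Gaussian walk of infinite length is the concatenation, in order of decreasing slope, of its segments under the faces of its concave majorant. These segments form a Poisson process. A face of length $\ell$ and increment $z\ell^{1/2}$, with $z>0$, has intensity $\ell^{-1}\phi(z)\,dz$, where $\phi$ is the standard normal density. The segment is the chord plus a Gaussian bridge conditioned to be negative, or equivalently a bridge shifted cyclically to start at its maximum. For a walk of independent geometric length $N$, with $\pr(N\ge i)=q^i$, the faces of positive slope have this intensity multiplied by $q^\ell$.

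Apply this to $S_{m+i}-S_m$ and $S_m-S_{m-i}$, for $i\ge0$. With $\mu=z(n/\ell)^{1/2}$ denoting the rescaled slope, and sums running over the faces on both sides of $m$,
\begin{equation}\label{faces}
W_{m/n}(\lambda;B_n)=\sum(\ell/n)(\mu-\lambda)_+,\qquad Y_m=\sum z^2(1-1/\mu)_+^2 .
\end{equation}
The optimal interval at level $\lambda$ consists of the faces with $\mu>\lambda$.

Put $t=\log n$. Give each face an independent variable $\upsilon$, uniform between $\sum_{i<\ell}1/i$ and $\sum_{i\le\ell}1/i$, and call $v=t-\upsilon+2\log z$ its time. The difference $\upsilon-\log\ell$ lies in $(0,1]$ and converges as $\ell\to\infty$. Hence
\begin{equation}\label{time}
e^v<\mu^2\le e^{v+1},\qquad z^2e^{t-v-1}\le\ell<z^2e^{t-v}.
\end{equation}
On each side the points $(v,z)$ have intensity $dv\,\phi(z)\,dz$ on $\{z^2>e^{v-t}\}$. We fill the rest of $\{0<v\le t,\ z>0\}$ with independent dummy points of the same intensity. Their expected number is less than $2$. All auxiliary variables are independent for different $m$.

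Let $k=\lfloor\sqrt3\,t-\frac12\log t\rfloor$ and $\tau=k/t$, so that $\sqrt2<\tau<\sqrt3$, $\tau\to\sqrt3$ and $\tau^2k=c_n+O(1)$. Put $v_j=j/\tau$ and $\lambda_j=e^{v_j/2}$, and call $(v_{j-1},v_j]$ the $j$th window. The walk of $m$ is defined by
\[
\tau^2(j+R_j)=\sum_{0<v\le v_j}z^2\qquad(0\le j\le k),
\]
dummy points included.

Let $\kappa=(\tau^2-1)/2$, which tends to $1$. Define $\tpr$ by multiplying the intensity on $0<v\le t$ by $\exp(\kappa z^2/\tau^2)$. Each window then has a Poisson$(1)$ number of points with $z^2/\tau^2\sim\chi_1^2$, so $R$ has the law used above. On $i$ windows over which $R$ increases by $\Delta$,
\begin{equation}\label{tilt}
\frac{d\pr}{d\tpr}=\exp\{-v_i+i(3-\tau^2)/2-\kappa\Delta\}\le C(1+i)^{3/2}e^{-v_i-\kappa\Delta}.
\end{equation}
The inequality follows from $k^{i/k}\le C(1+i)$ and the expansion
\begin{equation}\label{expand}
k(3-\tau^2)/2=\tfrac32\log t+(c_n-\tau^2k)/3+o(1).
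\end{equation}

\begin{lmma}\label{upper}
(i) $\pr\{M_n([0,1])>x\}\le Ce^{-x/6}$.

(ii) If $J$ has length $2^{-l}$, $l\ge1$, then $\limsup_n\pr\{M_n(J)>x\}\le C_xl^22^{-l}$.

(iii) For fixed $x$, the probability that some $m\in[0,n]$ has $Y_m>c_n+x$ and a walk outside $\mathcal B_a$ tends to zero as $n\to\infty$ and then $a\to\infty$.
\end{lmma}

\begin{proof}
Put $Y_m(j)=2\int_1^{\lambda_j}W_{m/n}(\lambda;B_n)\,d\lambda$ for $j<k$, and $Y_m(k)=Y_m$. Let $E(j,p,y)$ be the event that $Y_m(j)\ge\tau^2(j+y)$ and
\[
Y_m(i)\le\tau^2[i+p+4\log\{1+i\wedge(j-i)\}]\qquad(i<j).
\]
We first show that, for $p\ge0$,
\begin{equation}\label{one}
\pr\{E(j,p,y)\}\le C(1+p+|y|)^2e^{-v_j-\kappa y}.
\end{equation}
At the cost of a factor $e^2$ we may intersect with the independent event that there are no dummy points.

Let $j>8$. By (\ref{time}), a face with $v_5<v\le v_{i-2}$ contributes at least $z^2(1-2e^{-v/2})\ge z^2/2$ to $Y_m(i)$. On $E(j,p,y)$ the sum of $z^2$ over these faces is therefore at most $C(i+p)$ for each $i<j$. It follows that their sum of $2z^2e^{-v/2}$ is at most $C(1+p)$. Hence the walk $R_i-R_5$, $5\le i\le j-3$, obeys the barrier of Lemma \ref{walk}(i), with $C(1+p)$ in place of $p$.

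In the other direction, every face contributes at most $z^2$ to $Y_m(j)$, and nothing if $v\le-1$. If $j<k$ it also contributes at most $2z^2e^{-(v-v_j)/2}$. Let $\Gamma$ be the sum of the smallest of these bounds over the faces with $v\notin(v_5,v_{j-3}]$. Then $R_{j-3}-R_5\ge y-\Gamma/\tau^2$, and $\Gamma$ is independent of the walk just considered. Campbell's formula gives $E(e^{2\Gamma/5})\le C$; for $j=k$ we use that faces have $z^2>e^{v-t}$. Apply (\ref{tilt}) and Lemma \ref{walk}(i) given $\Gamma$, and sum over the endpoint. As $\kappa/\tau^2<1/3$, integration over $\Gamma$ proves (\ref{one}). For $j\le8$ the exponential moment alone suffices.

Now put $b_j=p+4\log\{1+r(j)\}$. We claim that
\begin{equation}\label{barrier}
\pr\{Y_m(j)>\tau^2(j+b_j)\text{ for some }m\in[0,n]\text{ and }j\le k\}\le Ce^{-p/2}.
\end{equation}
Consider a first crossing at $j<k$. Cover $[0,n]$ by at most $Ce^{v_j}$ blocks of length $\lfloor ne^{-v_j}\rfloor$. Delete the errors in one block, and compute $\bar W$ and $\bar Y$ at the junction of the remaining errors. Let $\Omega$ be $1$ plus $\lambda_j$ times the oscillation of $B_n$ over the block. It has uniformly Gaussian tails and is independent of $\bar Y$. For all $m$ in the block and $\lambda\le\lambda_j$, we have $|W_{m/n}(\lambda;B_n)-\bar W(\lambda)|\le\Omega/\lambda_j$. Thus $|Y_m(i)-\bar Y(i)|\le\tau^2\Omega$ for $i\le j$. Since $b_i\le b_j+4\log\{1+i\wedge(j-i)\}$, a first crossing in the block puts $\bar Y$ in $E(j,b_j+\Omega,b_j-\Omega)$. By (\ref{one}), all blocks together contribute at most $Ce^{-b_j/2}$. For $j=k$ a union bound over $m$ gives the same. Summing over $j$ proves (\ref{barrier}).

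Part (i) follows from the case $j=k$ of (\ref{barrier}). For (ii), combine (\ref{barrier}) and (\ref{one}) with $p=2l$ and $j=k$. For (iii), it suffices to show that $n\,\pr\{E(k,p,y)\setminus\mathcal B_a\}$ is small for large $a$, with $p,y$ fixed. The dummy points shift the walk by a tight amount that is independent of the faces, so they can be ignored. In the proof of (\ref{one}), the cases $\Gamma>h$ and $\max_{5\le i\le k-3}(R_i-R_5)>C(1+p)+h$ contribute $O(e^{-ch}/n)$. Outside these cases $\mathcal B_a$ holds once $a$ is large.
\end{proof}

Put $w_j=\lceil r(j)^{1/30}\rceil$. Call $m$ good, with parameters $a$ and $K$, if its walk is in $\mathcal B_a$ and the following conditions hold.
\begin{itemize}
\item[(G1)] $R_j\le-r(j)^{1/10}$ whenever $r(j)\ge K$.
\item[(G2)] Whenever $r(j)\ge K$, each side has a face with $z>\tau$ in one of the windows $j-w_j+1,\ldots,j$.
\item[(G3)] For $1\le j\le k$, both $\xi_j$ and the number of points in window $j$ are at most $K+w_j$. The faces with $v>t$ have $\sum z^2\le K$.
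\end{itemize}

\begin{lmma}\label{good}
(i) For fixed $a$, $n\,\pr(\mathcal B_a)$ is bounded above and away from zero, and $n\,\pr(\mathcal B_a,\ m\text{ not good})\to0$ as $n\to\infty$ and then $K\to\infty$. A good point has $Y_m\ge c_n-C_{a,K}$.

(ii) For fixed $a$ and $K$, the expected number of pairs of good points in $[0,n]$ at a distance in $(\rho,2^{-l}n]$ tends to zero as $n\to\infty$ and then $\rho,l\to\infty$.
\end{lmma}

\begin{proof}
(i) On $\mathcal B_a$ the density (\ref{tilt}) is of exact order $k^{3/2}/n$, so the first claim follows from (\ref{b2}). Lemma \ref{walk}(ii) deals with (G1). Under $\tpr$, conditions (G2) and (G3) fail at $j$ with probabilities at most $2e^{-cw_j}$ and $Ce^{-c(K+w_j)}$, and we sum the bounds of Lemma \ref{walk}(iii). The faces with $v>t$ are finitely many and independent of the walk, with a law free of $n$. Finally, a point with $0<v\le t$ contributes at most
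\begin{equation}\label{error}
2z^2e^{-v/2}+e^{v-t}
\end{equation}
in absolute value to $Y_m-\tau^2(k+R_k)$, and the other points contribute nonnegative amounts. By (G3) the sum of (\ref{error}) is at most $C_K$.

(ii) Constants may now depend on $a$ and $K$. Let $d=|m-m'|$, $j=k-\lceil\tau\log d\rceil$, $r=r(j)$ and $w=w_j$. When $\rho$ and $l$ are large, so is $r$. We prove that
\begin{equation}\label{two}
\pr(m\text{ and }m'\text{ are good})\le C(nd)^{-1}\exp(-r^{1/10}/2).
\end{equation}
This is enough, since the sum of $1/d$ over the $d$ that give one value of $j$ is bounded.

Put $j_-=j-3w$ and $j_+=j+w$. For an integer $y$, let $F_m(y)$ be the event that $R_k-R_{j_+}\in[y,y+1]$ and $R_i\le R_k+2a$ for $j_+\le i\le k$. By (\ref{b1}) and (\ref{tilt}),
\begin{equation}\label{fine}
\pr\{F_m(y)\}\le C(1+|y|)\exp(v_{j_+}-t-\kappa y).
\end{equation}
Apart from auxiliary variables, this event depends only on the faces with $\mu>\lambda_{j_+}$. At a good point, (G3) and (\ref{time}) bound their total length by $Cwe^{-w/\tau}d+K\le d/4$.

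Let $F_m^\circ(y)$ be the following event: on each side of $m$, the faces with $\mu>\lambda_{j_+}$ of the walk stopped after $N$ steps are the same for all $N\in[d/4,d/2]$, and these faces satisfy the conditions of $F_m(y)$. Auxiliary variables are attached to faces in order of slope. At a good point $F_m(y)$ implies $F_m^\circ(y)$, and the latter involves only errors within $d/2$ of $m$. To bound its probability, stop both sides at independent geometric times with $q=1-1/d$. These fall in $[d/4,d/2]$ with probability at least $c$. The faces with $\mu>\lambda_{j_+}$ then form a thinned Poisson process, whose density relative to the unthinned process is at most
\[
\exp\Big\{2\sum_\ell\ell^{-1}(1-q^\ell)e^{-\ell\lambda_{j_+}^2/(2n)}\Big\}\le\exp\{4n/(d\lambda_{j_+}^2)\}\le C .
\]
Thus (\ref{fine}) holds for $F_m^\circ(y)$ too.

Suppose both points are good. By (G1), $F_{m'}^\circ(y')$ holds for some $y'\ge r^{1/10}-C$. Also $F_m(y)$ holds for some $|y|\le Cr^2$; to see the range, use $\xi_i\ge-1$ if $j\le k/2$, and (G3) otherwise. By (G3), $R_{j_+}-R_{j_-}\le Cw^2$. The walk of $m$ therefore satisfies
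\[
A(y)=\{R_{j_-}^*\le a,\ R_{j_-}\ge-y-Cw^2\},\qquad
\pr\{A(y)\}\le Cr^2\exp(-v_{j_-}+\kappa y+Cw^2).
\]
The event $A(y)$ involves only faces of $m$ with $\mu\le\lambda_{j-2w}$. By (G2) at $j-2$ and (\ref{time}), the steeper faces cover $[m-2d,m+2d]$. The event that they do so, that $F_m(y)$ holds with the length bound $d/4$, and that $F_{m'}^\circ(y')$ holds, is determined by these steeper segments and by auxiliary variables not used in $A(y)$. It is therefore independent of $A(y)$. It is also contained in $F_m^\circ(y)\cap F_{m'}^\circ(y')$, an intersection of independent events. Multiplying the three bounds and summing over $y$ and $y'$ gives
\[
Cr^C\exp(v_j-2t+Cw^2-4r^{1/10}/5).
\]
Since $e^{v_j-2t}\le(nd)^{-1}$ and $w^2=O(r^{1/15})$, this proves (\ref{two}).
\end{proof}

We next count one point from each cluster of large values. Fix $a$, an integer $\rho$ and a level $x$. Put $b=(c_n+x+x_0-\tau^2k)/\tau^2$, where $x_0\in[0,1]$ will be chosen to depend only on $a$. The sequence $b$ is bounded. Say that $m$ is counted if $Y_m>c_n+x$, if $m$ is the leftmost maximizer of $Y$ on $[m-\rho,m+\rho]$, and if
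\begin{equation}\label{step}
R_j\le a\ \ (j\le k/2),\qquad R_j\le a+b\ \ (k/2<j\le k),\qquad R_k\ge b-a .
\end{equation}
Moving the second barrier with $x$ makes the dependence on $x$ exact.

\begin{lmma}\label{first}
Let $\varphi$ be a bounded continuous function of the increments of a path between finitely many fixed points. If $m/n\to u$, where $u$ is not one of these points, then
\[
nE\{\varphi(B_n);\ m\text{ is counted}\}\to e^{-x/3}\mathcal L_{a,\rho}(\varphi,u),
\]
where $\mathcal L_{a,\rho}(\varphi,u)$ does not depend on $x$.
\end{lmma}

\begin{proof}
Generate the segment under a face of length $\ell$ from an independent Brownian bridge, by sampling it at multiples of $1/\ell$, scaling by $\ell^{1/2}$ and shifting cyclically. Let $\omega^L$ record the points with $v\le v_L$ or $v>v_{k-L}$, with their sides and bridges. Times in the second group are measured from $t$. For points in $(0,t]$, we multiply times by $\tau$ and divide $z$ by $\tau$. The law of $\omega^L$ under $\tpr$ is then free of $n$.

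Let $\nu_n$ be $k^{3/2}\tpr$ restricted to (\ref{step}), and put $\zeta_n=R_k-b$. Given $\omega^L$, the event consisting of (\ref{step}) and $\zeta_n\ge y$ imposes two barriers on the middle $k-2L$ steps. It also requires them to end in an interval whose position relative to the second barrier is free of $n$ and $b$. By Lemma \ref{walk}(iv), the density of $\nu_n(\,\cdot\,,\zeta_n\ge y)$ with respect to the law of $\omega^L$ converges pointwise, to a limit that does not involve $b$. By (\ref{b1}) it is dominated by $C(1+|R_L|)(1+|R_k-R_{k-L}|)$, so it converges in $L^1$.

Call a sequence of variables local if, for each $\delta>0$, it is eventually within $\delta$ of a fixed function of some $\omega^L$, outside a set of $\nu_n$-measure $\delta$. By the last paragraph, local sequences converge weakly under $\nu_n$, jointly with $\zeta_n$. We show that three sequences are local, using approximations that do not involve $b$; their joint limit is then free of $b$. By Lemma \ref{good}(i), we may assume (G2) and (G3) for a large fixed $K$.

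The first is $\chi_n=Y_m-\tau^2(k+R_k)$. By (\ref{error}), the points outside $\omega^L$ contribute an amount that vanishes as $L\to\infty$. Only finitely many points of $\omega^L$ contribute, and each contribution converges as $n\to\infty$.

The second is $\varphi(B_n)$. Fix $u'\ne u$. By (\ref{time}) and (G3), the faces with $v>v_L$ have total length at most $\delta_Ln+K$ and total increment at most $\delta_Ln^{1/2}+K$, where $\delta_L\to0$. For a large $L_0$, the point $nu'$ therefore lies among the faces with $v\le v_{L_0}$. The rescaled lengths, slopes and segments of these faces converge, and so their concatenation converges locally uniformly to a continuous path. Deleting the faces with $v>v_L$, for $L$ much larger than $L_0$, shifts this path by at most $\delta_L+o(1)$ in each coordinate. Thus $B_n(u')-B_n(m/n)$ is local, and so is $\varphi(B_n)$.

The third is the indicator that $m$ is the leftmost maximizer. Suppose $\lambda\le n^{1/2}$ is such that, on each side, the faces with $\mu>\lambda$ cover more than $\rho$ steps and contribute more than $n^{-1/2}\sum_{|i-m|\le\rho}(1+|\epsilon_i|)$ to $W_{m/n}(\lambda;B_n)$. Then, at each level up to $\lambda$, all $m'$ within $\rho$ of $m$ have the same optimal interval. At higher levels their optimal intervals lie within these faces. So these segments determine all the differences $Y_{m'}-Y_m$. By (G2), the errors within $\rho$ of $m$ belong to faces recorded in some fixed $\omega^{L_0}$, and are therefore tight. Again by (G2), on each side $\omega^L$ has faces whose increments tend to infinity with $L$. Hence, for large $L$ and outside a set of small measure, a suitable $\lambda$ exists whose faces all belong to the second group of $\omega^L$. The indicator is then a fixed measurable function of that group in its original coordinates $(v-t,z)$. As $\tau\to\sqrt3$ these coordinates converge almost surely, and their laws converge in total variation. By Lusin's theorem the indicator converges in measure.

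Now $Y_m-c_n-x=\chi_n+\tau^2\zeta_n+x_0$. Choose $x_0$ so that $-x_0$ is not an atom of the limit of $\chi_n+3\zeta_n$. By (\ref{tilt}) and (\ref{expand}), uniformly on (\ref{step}),
\[
n\,d\pr/d\tpr=t^{3/2}\exp\{-(x+x_0)/3-\zeta_n+o(1)\}.
\]
The result follows from the joint weak convergence, since $\zeta_n$ is bounded and $t/k$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat dyadic intervals $J$ of length at most one, as other intervals can be approximated from inside and outside. For dyadic $J'\subset J$, define $M_n^\pm(J';J)$ like $M_n^\pm(J')$, but with $W$ restricted to the largest interval in $J$ with endpoints in $n^{-1}\mathbb Z$. Take any subsequence along which $B_n$ and all these maxima converge jointly in law, allowing infinite values, and drop the index $n$ for the limits. We identify the limit in four steps.

\textit{Step 1: conditional independence.} Let $\mathcal G_J$ be generated by the $M^\pm(J';J)$ and the increments of $B$ on $J$. For disjoint intervals these $\sigma$-fields are independent of each other and of the remaining increments of $B$, because the same holds before the limit. They are therefore conditionally independent given $B$. On compact subsets of the interior of $J$, Lemma \ref{cont} shows that restricting $W$ changes $Y_m^\pm$, in the limit, by a continuous function of $B$ and the location. By subdividing, $M^\pm(J')$ is measurable with respect to $B$ and $\mathcal G_J$ whenever the closure of $J'$ is interior to $J$. By Lemma \ref{upper}(ii), $M^\pm(J)$ is the supremum of these variables. Hence the pairs $\{M^+(J),M^-(J)\}$ for disjoint $J$ are conditionally independent given $B$.

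\textit{Step 2: the conditional law.} Let $x$ range over a countable dense set that avoids the atoms of all the $M^\pm(J)$. Let $N_n(J)$ be the number of counted points in $nJ$. It is uniformly integrable: by Lemma \ref{good}, the points that are not good contribute a small mean, and the number of good points in a short interval has bounded second moment. Along a further subsequence the counts converge jointly with the other variables, for all such $x$ and all integers $a,\rho$. Lemma \ref{first} and bounded convergence give $E\{\varphi(B)N(J)\}=e^{-x/3}\int_J\mathcal L_{a,\rho}(\varphi,u)\,du$. Consequently
\begin{equation}\label{mean}
E\{N(J)\mid B\}=e^{-x/3}Z_{a,\rho}(J),
\end{equation}
where $Z_{a,\rho}(J)$ is a function of $B$ that depends on neither $x$ nor the subsequence.

Split $J$ into intervals $I$ of length $2^{-l}$. Put $X_I=1_{\{M(I)>x\}}$, $p_I=E(X_I\mid B)$ and $\Lambda=\sum p_I$. Let $A$ be the event that $X_I=1$ and $N(I)=0$ for some $I$. If $M_n(I)>x$, the leftmost maximizer in $nI$ is counted unless it violates (\ref{step}) or lies within $\rho$ of an endpoint. By Lemmas \ref{upper}(iii) and \ref{good}(i), $\pr(A)$ is thus small for large $a$, whatever $\rho$ and $l$ are. Distinct counted points are more than $\rho$ apart. So, for given $a$, Lemma \ref{good} makes $E\sum\{N(I)-1\}_+$ small for large $\rho$ and $l$. These bounds are uniform for bounded $x$ and do not depend on the subsequence. Choose $a_i,\rho_i,l_i\to\infty$ along which both vanish for every $x$, and write $Z_i=Z_{a_i,\rho_i}$.

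Since $N(I)\ge1$ implies $X_I=1$,
\[
\sum|X_I-N(I)|\le1_A\sum X_I+\sum\{N(I)-1\}_+ .
\]
By Step 1, $E\{(\sum X_I)^2\mid B\}\le(1+\Lambda)^2$. Taking conditional expectations, and using the Cauchy--Schwarz inequality and (\ref{mean}), we obtain
\begin{equation}\label{close}
\sum_I|p_I-e^{-x/3}Z_i(I)|=o_p(1)(1+\Lambda)\qquad(i\to\infty).
\end{equation}
Now $\Lambda\le-\log\pr\{M(J)\le x\mid B\}$, which for large $x$ is at most one with high probability, by Lemma \ref{upper}(i). So $Z_i(J)$ is tight. By (\ref{close}), $\Lambda$ is then tight for every $x$, and the right side of (\ref{close}) is $o_p(1)$. As $p_I\le1$ and $x$ can be arbitrarily negative, $\max_IZ_i(I)\to0$ in probability. It follows that $\max_Ip_I\to0$ in probability, and
\[
\pr\{M(J)\le x\mid B\}=\prod_I(1-p_I)=\exp\{-e^{-x/3}Z_i(J)\}+o_p(1).
\]
The left side is free of $i$. Hence $Z_i(J)$ converges in probability to a finite $Z^+(J)$, the same for every subsequence, and
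\[
\pr\{M(J)\le x\mid B\}=\exp\{-e^{-x/3}Z^+(J)\}.
\]
The set function $Z^+$ is additive and $\max_IZ^+(I)\to0$. It therefore extends to a locally finite non-atomic measure. Let $Z^-$ be the same function of $-B$.

\textit{Step 3: maxima and minima.} The variable $M_n^+(I)$ is increasing in every error, and $M_n^-(I)$ is decreasing. Increasing and decreasing events of independent variables are negatively correlated \citep{harris}. By Lemma \ref{upper}(ii),
\[
\sum_I\pr\{M^+(I)>x,\ M^-(I)>x'\}\le C_{x,x'}\,l^42^{-l}\to0 .
\]
Taking the product over $I$ as in Step 2 shows that $M^+(J)$ and $M^-(J)$ are conditionally independent given $B$. The limit of $B_n$ and the $M_n^\pm(J)$ is now identified, so the whole sequence converges.

\textit{Step 4: positivity.} Let $\pi(J)=\pr\{M(J)=-\infty\}=\pr\{Z^+(J)=0\}$. By Lemma \ref{good}, the number of good points in a short interval has mean bounded away from zero and bounded second moment, so $\pi([0,1])<1$. Replacing $n$ by $2n$ changes $c_n$ by $O(1)$, and changes the $Y_m$ by $O_p(1)$ uniformly in $0\le m\le n$. With stationarity, this shows that $\pi(J)$ has the same value $\pi$ for all dyadic $J$. By the argument of Step 1, the event $\{M(J)=-\infty\}$ belongs to $\mathcal G_J$ up to a null set. Halving $J$ gives $\pi=\pi^2$, and so $\pi=0$.
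\end{proof}

\begin{proof}[Proof of Theorem \ref{lrt}]
We may take $f_0=0$. Fix the change points and put $u_h=m_h/n$. On each monotone block, apply (\ref{layer}) to the positive and negative parts of $g$. The optimal level sets are compatible, since the minimizer of $S_i-\lambda i$ over a block is monotone in $\lambda\in\mathbb R$. The largest gain with these change points is therefore
\[
2\int_0^\infty\Big\{W^s(\lambda;B_n,u_1,u_H)+\sum_{h=1}^HW_{u_h}(\lambda;e_hB_n,[u_{h-1},u_{h+1}])\Big\}d\lambda .
\]
This equals $E_{n,s}+\sum_hY_{m_h}^{e_h}+\Psi_{n,s}(u_1,\ldots,u_H)$, where $\Psi_{n,s}$ is $\Psi_s$ computed from $B_n$. Everywhere, $\Psi_{n,s}$ is at most $2H$ times the oscillation of $B_n$ on $[0,1]$.

By Skorokhod's theorem, we may suppose that the convergence in Theorem \ref{main} is almost sure, for all dyadic intervals. By Lemma \ref{cont}, and the same argument for the end terms, $\Psi_{n,s}\to\Psi_s$ uniformly on compact subsets of the open simplex. Placing the change points in separated intervals shows that the maximal gain is at least $E_{n,s}+Hc_n-O(1)$. Since $M_n^\pm([0,1])$ is bounded above, every maximizer has $Y_{m_h}^{e_h}\ge c_n-O(1)$ for each $h$.

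Above any level, $\mathcal P^+$ and $\mathcal P^-$ have finitely many points over $[0,1]$, at distinct interior locations. Adjacent change points have opposite signs, so the maximizers stay in a compact subset of the open simplex. Partitioning that set into small dyadic boxes shows that the maximal gain minus $E_{n,s}+Hc_n$ converges to $\Xi_s$, which is finite. The last assertion holds because $E_{n,s}$ depends only on the end signs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{null}]
Let $g\in\mathcal F_s$ have blocks $I_h=(m_h,m_{h+1}]$. For $1\le h\le H$, let $d_h$ be the maximum of $g_i\wedge\theta_i$ over $I_{h-1}\cup I_h$ if $e_h=+$, and the minimum of $g_i\vee\theta_i$ over that set if $e_h=-$. An empty set gives $-\infty$ and $\infty$ respectively.

Suppose that in every adjacent pair the value of $d$ at the maximum exceeds its value at the minimum. The indices attaining $d_1,\ldots,d_H$ are then increasing, since $g$ is monotone on each block. Along them $\theta$ makes $H-1$ strict alternating moves, the first against the initial direction of $s_0$. By induction, the $j$th move ends in block $j$ of $\theta$ or later, counting from zero. Hence $H-1\le H_0$, which contradicts $H\ge H_0+2$.

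Thus, up to symmetry, $e_h=+$ and $d_h\le d\le d_{h+1}$ for some $h<H$ and some real $d$. Let $g'$ equal $g\wedge d$ on $I_{h-1}$, $d$ on $I_h$, $g\vee d$ on $I_{h+1}$, and $g$ elsewhere. The three blocks merge, so two extrema are removed. Where $g>g'$ we have $\theta\le d=g'$, and where $g<g'$ we have $\theta\ge d=g'$. With $\Delta=g-g'$, it follows that
\[
\|y-g'\|^2-\|y-g\|^2\le2\langle\epsilon,\Delta\rangle-\|\Delta\|^2\le Q_n^++Q_n^-,
\]
because the positive and negative parts of $\Delta$ are unimodal. Repeating this $(H-H_0)/2$ times proves the bound.

As in the proof of Theorem \ref{lrt}, the variables $Q_n^e-c_n$ converge jointly to the maxima of $x+\Psi^e(u,[0,1])$ over the points of $\mathcal P^e$ with $0<u<1$. Shifting the heights in this way multiplies the intensity by $\exp\{\Psi^e(u,[0,1])/3\}$, which gives the stated law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
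\textit{Consistency.} The set $\mathcal F_s$ is a cone. Theorem \ref{lrt}, with $E_{n,s}=O_p(\log n)$ from Lemma \ref{upper}(i), therefore gives $\langle\epsilon,g\rangle\le O_p\{(\log n)^{1/2}\}\|g\|$ uniformly on it. The fit $\hat g$ has $\|\hat g\|\le\|y\|$, so $\|\hat g-\theta\|^2\le2\langle\epsilon,\hat g-\theta\rangle=o_p(n)$. A fit that is monotone on a fixed neighbourhood of $\alpha_h$ has squared error at least $cn$. Every such neighbourhood thus contains a change point with probability tending to one, and $\hat\alpha_h\to\alpha_h$ in probability.

\textit{Localization.} Fix $h$ and drop it from the notation. By symmetry, suppose that $\alpha$ is a maximum and $f_0(\alpha)=0$. Let $N=\lfloor(n^\gamma/\beta)^{2/(2\gamma+1)}\rfloor$. Move the origin to an index maximizing $\theta_i$ near $n\alpha$, and measure position in units of $N$. The rescaled partial sums of $y$ are $X_n=B_N+\Theta_n$, where $\Theta_n'(u)\to-|u|^\gamma$ locally uniformly. Let $I_n$ be the rescaled interval between the two neighbouring change points of the fit. With probability tending to one,
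\[
-C(1+|u|)^\gamma\le\Theta_n'(u)\le-c|u|^\gamma1_{(|u|\ge1)}\qquad(u\in I_n).
\]
Also, for some fixed $\delta>0$, $I_n$ contains $[-\delta n/N,\delta n/N]$, on which $\Theta_n'$ is unimodal with a mode at $0$.

Write $w_u(\lambda)=W_u(\lambda;X_n,I_n)$. Apply (\ref{layer}) to $y$, starting from a level below all the data. It shows that the rescaled change point $\hat u$ maximizes
\[
P(u)=2\int_{-\infty}^1\{w_u(\lambda)-w_0(\lambda)\}\,d\lambda+2\int_1^\infty w_u(\lambda)\,d\lambda
\]
over the lattice points of $I_n$.

Let $C_0(1+\|B_N\|_{\mathcal C})^{1/\gamma}\le\varrho=o(n/N)$ and $|u|\le\varrho$. For suitably large constants $C_0,C_1,C_2$ we have two facts.
\begin{itemize}
\item[(a)] If $\lambda\le-C_1\varrho^\gamma$, then $w_u(\lambda)=w_0(\lambda)$. Indeed, the values of $X_n(x)-\lambda x$ on $[-\varrho,\varrho]$ lie between its values at $-2\varrho$ and $2\varrho$.
\item[(b)] If $\lambda\ge-C_1\varrho^\gamma$, the optimal interval lies in $[-C_2\varrho,C_2\varrho]$, with or without the noise. Indeed, halving an endpoint beyond this range increases the objective.
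\end{itemize}
The same facts hold for $X_\gamma$. With Lemma \ref{cont}, they show that $D_\gamma$ is well defined and continuous. Let $Y^{(N)}$ denote $Y$ defined with $N$ in place of $n$. They also show that $P(u)-Y_{Nu}^{(N)}$ converges to $D_\gamma(u)$ locally uniformly, jointly with the convergence in Theorem \ref{main}.

\textit{Tightness.} Put $\varrho=|\hat u|=o_p(n/N)$. We may assume that $\varrho$ exceeds the lower bound above, which is $O_p(1)$. Let $\bar w_u(\lambda)=W_u(\lambda;\Theta_n,[-C_2\varrho,C_2\varrho])$. By unimodality, $\bar w_0$ is the unrestricted maximum over intervals, so $\bar w_{\hat u}\le\bar w_0$.

Take $c_1$ small and $-2c_1\varrho^\gamma\le\lambda\le-c_1\varrho^\gamma$. Then $\bar w_0(\lambda)\ge c\varrho^{\gamma+1}$, and $\Theta_n'-\lambda\le-c_1\varrho^\gamma$ outside $[-\varrho/2,\varrho/2]$. An interval containing $\hat u$ either misses $[-\varrho/2,\varrho/2]$ and has value at most zero, or gains $c\varrho^{\gamma+1}$ on being cut down to it. In both cases $\bar w_{\hat u}(\lambda)\le\bar w_0(\lambda)-c\varrho^{\gamma+1}$.

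By (b), the noise changes $w_u(\lambda)$ by at most $C\|B_N\|_{\mathcal C}\varrho$ when $\lambda\ge-C_1\varrho^\gamma$. Using (a) below this level, and $\Theta_n'\le0$ for $\lambda>1$, we find
\[
P(\hat u)\le-c\varrho^{2\gamma+1}+C\|B_N\|_{\mathcal C}\,\varrho^{\gamma+1}+Y_{N\hat u}^{(N)} .
\]
By (\ref{faces}), $Y_m^{(N)}$ increases with $N$. Apply Lemma \ref{upper}(i) at the sizes $2^iN$ and levels $x+i$, and sum over $i\ge0$. This gives $Y_{N\hat u}^{(N)}\le c_N+C\log(2+\varrho)+O_p(1)$. On the other hand, $P(\hat u)\ge\max_{|u|\le1}P(u)\ge c_N-O_p(1)$ by Theorem \ref{main}. Hence $\hat u=O_p(1)$.

\textit{The limit.} By Theorem \ref{main} and subdivision, every maximizer of $P$ over the lattice points of $[-K,K]$ converges in law, jointly with $B_N$, to the location that maximizes $x+D_\gamma(u)$ over the points of $\mathcal P^+$ with $|u|\le K$. This location is unique. Given $B$, its law is proportional to the restriction of $Z_\gamma(du)=e^{D_\gamma(u)/3}Z^+(du)$. For $K<K'$, therefore,
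\[
E\{Z_\gamma([-K,K])/Z_\gamma([-K',K'])\}\ge\limsup_n\pr(|\hat u|\le K).
\]
Letting $K'\to\infty$ and then $K\to\infty$, tightness shows that $Z_\gamma(\mathbb R)<\infty$ almost surely. This holds for every $\gamma$, since $-|x-1/2|^\gamma$ satisfies our assumptions. Tightness also shows that $\hat u$ converges to the law (\ref{U}).

Finally, by (a) and (b), the maximizers over $[-K,K]$ are with high probability determined by the errors within a fixed multiple of $N$ of the origin. These sets of errors are eventually disjoint for different extrema, so the limits are independent.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abramson and Pitman(2011)]{ap} Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \emph{Combin. Probab. Comput.} 20, 651--682. Numbering as in arXiv:1011.3262.
\bibitem[Afanasyev et al.(2012)]{abkv} Afanasyev, V. I., B\"oinghoff, C., Kersting, G. and Vatutin, V. A. (2012). Limit theorems for weakly subcritical branching processes in random environment. \emph{J. Theoret. Probab.} 25, 703--732.
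\bibitem[A\"id\'ekon(2013)]{aidekon} A\"id\'ekon, E. (2013). Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} 41, 1362--1426. Numbering as in arXiv:1101.1810.
\bibitem[Balabdaoui et al.(2009)]{brw} Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. \emph{Ann. Statist.} 37, 1299--1331.
\bibitem[Baraud(2026)]{baraud} Baraud, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.
\bibitem[Bellec(2018)]{bellec} Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.} 46, 745--780.
\bibitem[Biskup and Louidor(2016)]{bl} Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} 345, 271--304.
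\bibitem[Bramson(1983)]{bramson} Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} 44.
\bibitem[Bramson et al.(2016)]{bdz} Bramson, M., Ding, J. and Zeitouni, O. (2016). Convergence in law of the maximum of the two-dimensional discrete Gaussian free field. \emph{Comm. Pure Appl. Math.} 69, 62--123.
\bibitem[Chatterjee and Lafferty(2019)]{cl} Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. \emph{Bernoulli} 25, 1--25.
\bibitem[Chernoff(1964)]{chernoff} Chernoff, H. (1964). Estimation of the mode. \emph{Ann. Inst. Statist. Math.} 16, 31--41.
\bibitem[Cook and Zeitouni(2020)]{cz} Cook, N. and Zeitouni, O. (2020). Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.} 73, 1660--1731.
\bibitem[Doss and Wellner(2019)]{dw} Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. \emph{Ann. Statist.} 47, 2950--2976.
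\bibitem[D\"umbgen and Spokoiny(2001)]{ds} D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\bibitem[Fris\'en(1986)]{frisen} Fris\'en, M. (1986). Unimodal regression. \emph{The Statistician} 35, 479--485.
\bibitem[Groeneboom(1983)]{groeneboom} Groeneboom, P. (1983). The concave majorant of Brownian motion. \emph{Ann. Probab.} 11, 1016--1027.
\bibitem[Harris(1960)]{harris} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
\bibitem[Lalley and Sellke(1987)]{ls} Lalley, S. P. and Sellke, T. (1987). A conditional limit theorem for the frontier of a branching Brownian motion. \emph{Ann. Probab.} 15, 1052--1061.
\bibitem[Li et al.(2021)]{li} Li, M., Liu, Z., Yu, C.-H. and Vannucci, M. (2021). Semiparametric Bayesian inference for local extrema of functions in the presence of noise. arXiv:2103.10606.
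\bibitem[M\"uller(1985)]{muller} M\"uller, H.-G. (1985). Kernel estimators of zeros and of location and size of extrema of regression functions. \emph{Scand. J. Statist.} 12, 221--232.
\bibitem[Robertson et al.(1988)]{rwd} Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\bibitem[Salomond(2018)]{salomond} Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. \emph{Bayesian Anal.} 13, 461--484.
\bibitem[Scott et al.(2015)]{scott} Scott, J. G., Shively, T. S. and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. \emph{Biometrika} 102, 617--630.
\bibitem[Shoung and Zhang(2001)]{sz} Shoung, J.-M. and Zhang, C.-H. (2001). Least squares estimators of the mode of a unimodal regression function. \emph{Ann. Statist.} 29, 648--665.
\bibitem[Stout(2008)]{stout} Stout, Q. F. (2008). Unimodal regression via prefix isotonic regression. \emph{Comput. Statist. Data Anal.} 53, 289--297.
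\bibitem[Wheeler et al.(2017)]{wheeler} Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2017). Bayesian local extremum splines. \emph{Biometrika} 104, 939--952. arXiv:1604.01064.
\end{thebibliography}

\end{document}
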